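# ALLOCATING OBSERVATIONS TO NODES: DISTRIBUTED SLICED INVERSE REGRESSION WITHOUT LINEARITY FOR TYPICAL SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed sliced inverse regression is analyzed under the linearity condition, with the division of the data among the nodes taken as given. We drop that condition and ask how the data should be divided. We assume fixed slices, a link that is detectable under spherical normal covariates, and $p$-dimensional sub-Gaussian covariates whose covariance matrix is nondegenerate on spherical shells. Errors are averaged over a uniformly distributed subspace. In this setting, the pooled estimate can be inconsistent, even as $p\to\infty$. We sort the $N$ observations by the norm of their covariates, and deal them in order to $m\le p$ nodes of size $n\ge mp$. The one-round algorithm of Xu, Zhu and Fan (2022) then has error $O\{1/m+(\log p)^2/p^{1/2}\}$. A suitable $m$ gives the rate $(p/N)^{1/2}$ for $N\le p^2/(\log p)^4$. Sorting is optimal for this algorithm in the worst case. Among covariate-based allocations with balanced, nondegenerate and sufficiently large nodes, none improves the order of the first term, and none improves the second by more than a logarithmic factor.

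**Key words and phrases:** Data allocation, distributed estimation, heterogeneity, linearity condition, sliced inverse regression.

## 1. Introduction

A data set that is too large for one machine must be divided, and the analyst often controls the division. The usual practice is to divide at random, so that the nodes resemble one another. The pooled estimate is then the benchmark, and differences between nodes are a nuisance. We show that, in sufficient dimension reduction, it can be much better to make the nodes different on purpose.

Xu, Zhu and Fan (2022) run sliced inverse regression (Li (1991)) at each of $m$ nodes, and average the resulting projection matrices, as Fan et al. (2019) do for principal components. With $n$ observations per node, $N$ in total, and a fixed structural dimension, their error bound is of order $(p/N)^{1/2}+p/n$. They recommend $m$ of order $n/p$ when the analyst may distribute the data. Other work on distributed estimation includes Gu and Chen (2023), Zhu, Xu and Zhu (2025), and Li et al. (2026). To our knowledge, the literature on distributed dimension reduction has not asked *which* observations should share a node.

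Let $x\in\mathbb R^p$ be the covariate vector, and suppose that

$$Y\mid x\ \sim\ F(\cdot\mid B^\top x),\qquad B\in\mathbb R^{p\times d},\quad B^\top B=I_d. \tag{1.1}$$

We call the law of $x$ the design, and $F$ the link. Any division based on $x$ preserves (1.1) at every node, and the algorithm of Xu, Zhu and Fan (2022) permits the local designs to differ. The division can therefore be used to improve the designs.

The property that needs improving is the linearity of $E(x\mid B^\top x)$. It is customarily justified by Hall and Li (1993), who show that it holds approximately for most $B$ when $p$ is large. Leeb (2013) and Steinberger and Leeb (2018) extend and quantify this result. All three require $\|x\|^2/p$ to concentrate, which sub-Gaussianity does not imply. Section 3 gives a mixture of two normal laws for which pooled sliced inverse regression has limiting error $1/5$ for most $B$.

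Several remedies for nonlinearity are available. Cook and Nachtsheim (1994) reweight the sample toward ellipticity. Li and Dong (2009) and Ma and Zhu (2012) solve nonlinear estimation problems, with theory for fixed $p$. Kalai and Sastry (2009) allow general bounded designs, but require a single index and a monotone Lipschitz link. Closest to our proposal, Li, Cook and Nachtsheim (2004) cluster the covariates and combine least squares fits from the clusters, and Luo and Guo (2023) adjust inverse regression under a mixture model. The idea of partitioning the covariates is thus not ours. Our contribution is to identify one partition that works throughout a nonparametric class of high-dimensional designs, and to prove that it is optimal.

The partition is by the norm of $x$. Typical projections of a high-dimensional vector are close to normal scale mixtures, with the norm as the mixing variable (Diaconis and Freedman (1984); Dümbgen and Del Conte-Zerial (2013)). This suggests holding the norm nearly constant within each node. Rescaling $x$ to unit length, as in contour projection for elliptical designs (Luo, Wang and Tsai (2009)), would not preserve (1.1). Sorting does.

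As in Hall and Li (1993), our results concern typical subspaces. The design and the link are fixed first, and $B$ is then drawn uniformly from the $p\times d$ matrices with orthonormal columns. Under (C1)–(C3) below, Theorem 1 bounds the error after sorting by a multiple of $1/m+(\log p)^2/p^{1/2}$. The link need not be smooth or monotone, and the design is unknown. Theorem 2 gives corresponding lower bounds, even for allocations chosen with full knowledge of the design. Under linearity, $m\asymp n/p$ is the number of nodes one can afford. Without linearity, and for $N\le p^2/(\log p)^4$, it is also the number this algorithm needs in the worst case.

## 2. Distributed Estimation

We use the following notation. Write $P(A)$ for the orthogonal projection onto the column space of $A$, and let $\mathrm{dist}(\widehat B,B)=\|P(\widehat B)-P(B)\|_F$. Let $\|W\|_{\psi_2}=\sup_{k\ge1}k^{-1/2}(E|W|^k)^{1/k}$, and let $G$ denote a standard normal vector of the appropriate dimension. For $p>d$, define

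$$r=\|x\|/p^{1/2},\qquad \varepsilon_p=(\log p)^2/p^{1/2}.$$

Fix $H$ slices of the range of $Y$. Let $g(Y)\in\{0,1\}^H$ be the vector of slice indicators, and put $f(u)=\int g(y)F(dy\mid u)$. The symbol $E_B$ denotes an average over $B$ alone.

### 2.1. The sorted allocation

Let $\bar x_j$, $\widehat\Sigma_j$ and $\widehat q_j$ be the sample mean, sample covariance matrix and vector of slice proportions at node $j$. The local kernel of Xu, Zhu and Fan (2022) can be written as

$$\widehat\Omega_j=\widehat\Theta_j\,\mathrm{diag}(\widehat q_j)^{-1}\widehat\Theta_j^\top,\qquad
\widehat\Theta_j=\widehat\Sigma_j^{-1}\,n^{-1}\sum_{i=1}^n(x_{i,j}-\bar x_j)g(Y_{i,j})^\top. \tag{2.1}$$

Suppose that we have $N=m(n+1)$ independent observations from (1.1).

**Algorithm 1.**

1. Sort the observations by $\|x\|$, breaking ties at random. Cut the list into $m$ consecutive groups of size $n+1$. Give the first $n$ members of the $j$th group to node $j$.
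2. At node $j$, compute the top $d$ eigenvectors $\widehat B_j$ of $\widehat\Omega_j$. If (2.1) is undefined, take any $d$ orthonormal vectors.
3. At the server, form $\widehat T=m^{-1}\sum_j\widehat B_j\widehat B_j^\top$.
4. Return the top $d$ eigenvectors $\widehat B$ of $\widehat T$.

Steps 2–4 are the first algorithm of Xu, Zhu and Fan (2022). Step 1 uses one number per observation. Dropping the last member of each group only simplifies the proofs.

### 2.2. General allocations

Fix $c_0>0$. A *cell* is an event, determined by $x$ and auxiliary randomization, that has probability at least $1/(2m)$, and given which the covariance matrix of $x$ is at least $c_0I_p$. It may depend on the design and the link, but not on $B$ or $Y$.

An *allocation* is a list of $m$ cells. Node $j$ receives $n$ independent observations from the conditional law given the $j$th cell. The cells may overlap, and need not cover the sample space. Subject to the two requirements on a cell, this includes random division, division by clusters of the design, and reweighting by rejection sampling.

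We write $E_j$, $\mathrm{pr}_j$ and $\mathrm{cov}_j$ for operations within the $j$th cell, with $B$ held fixed. Put

$$\mu_j=E_jx,\quad \Sigma_j=\mathrm{cov}_j(x),\quad \Theta_j=\Sigma_j^{-1}\mathrm{cov}_j\{x,g(Y)\},\quad q_j=E_jg(Y),\quad r_j=(E_jr^2)^{1/2}.$$

### 2.3. The nonasymptotic error bounds

Let $U$ be the probability integral transform of $r$, randomized at atoms so that it is uniform on $[0,1]$. We use three conditions.

**(C1)** For every unit vector $v$, $\|v^\top x\|_{\psi_2}\le K$.

**(C2)** For every interval $\mathcal I\subset[0,1]$ of length at least $1/(2m)$, $\mathrm{cov}(x\mid U\in\mathcal I)\succeq c_0I_p$.

**(C3)** For every $s>0$, the $d\times H$ matrix $E\{Gf(sG)^\top\}$ has rank $d$, and the entries of $Ef(sG)$ are positive.

Condition (C2) is the usual lower bound on the local covariance matrices, imposed on the nodes that sorting creates. Condition (C3) concerns only the link. It says that sliced inverse regression would succeed for $x\sim N(0,s^2I_p)$. Constants $c$ and $C$ may depend on $K$, $c_0$, $d$ and $f$, but not on $p$, $m$ or $n$.

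**Proposition 1.** *Suppose that $x=x_0+\sigma G$ satisfies* (C1), *where $\sigma>0$ and $G$ is independent of $x_0$. Then* (C2) *holds with $c_0=\sigma^2/32$ whenever $m\le cp^{1/2}$, where $c>0$ depends only on $K$ and $\sigma$.*

This covers every normal mixture whose mean vectors have bounded norms and whose covariance eigenvalues are bounded away from zero and infinity. The number of components is unrestricted.

Lemma 1 controls the sampling error at one node. It does not require $\Theta_j$ to have rank $d$, which generally fails without linearity.

**Lemma 1.** *Assume* (C1), *$m\le p$ and $n\ge mp$. Fix $B$ and a cell. Let $\Theta_0\in\mathbb R^{p\times H}$ have rank $d$, with nonzero singular values in $[\lambda,1/\lambda]$, and let $q_0\in[\lambda,1]^H$, where $\lambda>0$. Put $\beta_j=\|\Theta_j-\Theta_0\|_F+\|q_j-q_0\|$. Then, with $C$ also depending on $\lambda$,*

$$\|E_jP(\widehat B_j)-P(\Theta_0)\|_F\le C(\beta_j+p/n),\qquad
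E_j\|P(\widehat B_j)-P(\Theta_0)\|_F^2\le C(\beta_j^2+p/n).$$

Lemma 2 controls the bias caused by nonlinearity. Let $\zeta$ consist of the first $d$ coordinates of a uniform point on the sphere of radius $p^{1/2}$ in $\mathbb R^p$. Define

$$\gamma(s)=Ef(s\zeta),\qquad \Gamma(s)=s^{-1}E\{\zeta f(s\zeta)^\top\}.$$

**Lemma 2.** *Assume* (C1) *and $m\le p$, and fix a cell and $0<a<1$. Let $s\in[a,1/a]$ be a random variable, defined jointly with $x$ and not involving $B$. Put*

$$\Delta=f(B^\top x)-\gamma(s)-\Gamma(s)^\top B^\top x.$$

*Then, with $C$ also depending on $a$,*

$$E_B\left\{\|E_j\Delta\|^2+\|\Sigma_j^{-1}\mathrm{cov}_j(x,\Delta)\|_F^2\right\}\le C\{E_j(r-s)^2+\varepsilon_p^2\}.$$

Take $s=r_j$, $\Theta_0=B\Gamma(r_j)$ and $q_0=\gamma(r_j)$. Because $E_j(r-r_j)^2\le2\,\mathrm{var}_j(r)$, Lemma 2 gives

$$(E_B\beta_j^2)^{1/2}\le C\{\mathrm{sd}_j(r)+\varepsilon_p\}. \tag{2.2}$$

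Thus, up to $\varepsilon_p$, the bias at a node is controlled by the spread of the norms it holds. After sorting, these spreads have a bounded sum. Combining the two lemmas gives our main upper bound.

**Theorem 1.** *Assume* (C1)–(C3), *$m\le p$ and $n\ge mp$, and let $B$ be uniformly distributed. Then Algorithm 1 satisfies*

$$\{E\,\mathrm{dist}^2(\widehat B,B)\}^{1/2}\le C\left(\frac1m+\frac{(\log p)^2}{p^{1/2}}\right).$$

**Corollary 1.** *Let $x$ be as in Proposition 1, assume* (C3), *and let $B$ be uniformly distributed. For $N\ge2p$, take $m=\max[1,\lfloor\min\{(N/2p)^{1/2},1/\varepsilon_p\}\rfloor]$ and $n=\lfloor N/m\rfloor-1$, and apply Algorithm 1 to the first $m(n+1)$ observations. Then*

$$\{E\,\mathrm{dist}^2(\widehat B,B)\}^{1/2}\le C\{(p/N)^{1/2}+\varepsilon_p\}.$$

The estimate is therefore consistent whenever $p\to\infty$ and $p/N\to0$. For $N\le p^2/(\log p)^4$, it attains the rate $(p/N)^{1/2}$, which is the minimax rate for normal covariates (Lin et al. (2021)). By Markov's inequality, the same bound, multiplied by $\alpha^{-1/2}$, holds conditionally on $B$ outside a set of probability $\alpha$.

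The proof of Theorem 1 bounds $\|\widehat T-P(B)\|_F$. Hence, its bound also holds when several sites, with different designs and links satisfying the conditions uniformly, each sort their own data into $m$ nodes, and the server averages all the projections.

We next show that no other allocation does substantially better.

**Theorem 2.** *Let $d=1$, let $B=b$ be uniformly distributed, and let $p$ be even and sufficiently large. Let $\widehat B$ be computed by Steps 2–4, with one slice for each value of a binary response. The following hold, with constants depending only on $c_0$.*

*(a) Suppose that $m\le c/\varepsilon_p$, $n\ge Cmp$ and $Y=I(b^\top x>0)$. There is a mixture of $4m$ centered normal laws, with covariance eigenvalues in $[1/3,3/2]$, for which every allocation has*

$$E\,\mathrm{dist}(\widehat B,b)\ge c/m.$$

*(b) Suppose that $m\le p$, $n\ge p^2$ and $Y=I(b^\top x>1)$. There is a design with identity covariance matrix and constant norm for which every allocation has*

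$$\{E\,\mathrm{dist}^2(\widehat B,b)\}^{1/2}\ge c/p^{1/2}.$$

*Both models satisfy* (C1)–(C3), *with absolute constants in* (C1) *and* (C2).

Theorems 1 and 2(a) show that, for $m\le c/\varepsilon_p$ and $n\ge Cmp$, the worst-case error of the best allocation has exact order $1/m$. The difficulty in (a) is that the biases of different nodes might cancel at the server. We rule this out by constructing a design in which every cell rotates $b$ in the same sense.

## 3. Examples

The first example shows that pooling can fail. The other two are the designs in Theorem 2.

**Example 1.** Let $x$ be an equal mixture of $N(0,V_1)$ and $N(0,V_2)$, where $V_1=I_p$ and $V_2=\mathrm{diag}(I_{p/2},7I_{p/2})$. Let $Y=I(b^\top x>0)$. Then

$$\mathrm{cov}(x)=\mathrm{diag}(I_{p/2},4I_{p/2}),\qquad \mathrm{cov}(x,Y)\propto\sum_{k=1}^2V_kb/(b^\top V_kb)^{1/2}.$$

Split $b$ into halves $b_{(1)}$ and $b_{(2)}$. As $p\to\infty$, both squared norms tend to $1/2$, and $b^\top V_2b\to4$, in probability. The population direction is therefore asymptotically proportional to $(4b_{(1)},3b_{(2)})$, and its squared cosine with $b$ tends to $49/50$.

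By Lemma 1, if $p/n\to0$, the error of both the pooled and the randomly divided estimate tends to $1/5$ in probability. By Corollary 1, the error after sorting tends to zero.

In the remaining examples, we identify $\mathbb R^p$ with $\mathbb C^{p/2}$, and call each complex coordinate a block. For $a\in\mathbb C$, let $R_a$ be the real-linear map $t\mapsto a\bar t$. It is symmetric, with eigenvalues $\pm|a|$.

**Example 2.** Let $M=4m$ and $\phi_l=2\pi l/p$, for $l=1,\ldots,p/2$. Let $S_k$ be block diagonal, with $l$th block $I_2+R_{\exp(\mathrm ik\phi_l)/2}$. Draw $k$ uniformly from $\{1,\ldots,M\}$, and let

$$x\mid k\sim N(0,s_k^2S_k),\qquad 1/s_k=1+k/(6M).$$

As the scale changes, the principal axes in each block turn at a constant speed. Condition (C2) follows from Proposition 1, with $\sigma^2=1/3$.

**Example 3.** Let the blocks $x_l$ be independent and uniform on the three solutions of $t^3=2^{3/2}$. Then $x$ is sub-Gaussian, $Ex=0$, $\mathrm{cov}(x)=I_p$ and $r=1$. Condition (C2) holds because $U$ is independent of $x$.

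## 4. Conclusion

An algorithm that tolerates heterogeneous nodes can also benefit from them. For typical subspaces, and under (C1)–(C3), sorting by the norm replaces the linearity condition up to an error of order $1/m+\varepsilon_p$.

The results have several limits. They give no guarantee for a prescribed $B$, such as a sparse one, and the exceptional set of subspaces may depend on the design and the link. The lower bounds concern Steps 2–4, rather than all estimators, and the design in Theorem 2(a) depends on $m$. A factor $(\log p)^2$ separates the upper and lower bounds when $m$ is large. Finally, we treat fixed slices only, so cumulative slicing and second-order methods remain to be studied.

## Supplementary Material

### S1. Preliminaries

All the upper bounds are trivial for bounded $p$, so we take $p$ large. By (C1) and a net argument, $\mathrm{pr}(r>R)\le e^{-p}$ for a constant $R$. For any cell, any variable $W$, and any $\ell\ge1$,

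$$(E_j|W|^\ell)^{1/\ell}\le(2m)^{1/\ell}(E|W|^\ell)^{1/\ell}. \tag{S.1}$$

Using $\ell\ge\log(2m)$ shows that (C1) holds within the cell, with constant $K_j=C\{\log(2m)\}^{1/2}\ge1$. For $m\le p$, we also have $\mathrm{pr}_j(r>R)\le2pe^{-p}$, and hence $c_0\le r_j^2\le C$.

We use two published facts. First, Talagrand's comparison theorem (Vershynin (2018, Section 8.6)) implies that, under (C1), every seminorm $\mathcal N$ satisfies

$$\{E\mathcal N(x)^4\}^{1/4}\le CK\,E\mathcal N(G).$$

Such comparisons have been applied to moment tensors by Diakonikolas et al. (2024) and Chen and Sanz-Alonso (2026). Second, symmetric $p\times p$ matrices $A_k$ satisfy

$$E\Big\|\sum_kG_kA_k\Big\|\le\Big\{2\Big\|\sum_kA_k^2\Big\|\log(2p)\Big\}^{1/2};$$

see Tropp (2015, Theorem 4.1.1).

**Lemma S1.** *Under* (C1), *every third-order tensor $\mathcal A$ with $\|\mathcal A\|_F\le1$ satisfies $E\langle\mathcal A,x^{\otimes3}\rangle^2\le CK^6p\log p$, with $C$ absolute.*

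*Proof.* We may take $\mathcal A$ symmetric, with matrix slices $A_1,\ldots,A_p$. Put $V=\sum_kA_k^2$, $D=(I_p+pV)^{1/2}$ and $\widetilde A_k=D^{-1}A_kD^{-1}$. Then $\mathrm{tr}(D^2)\le2p$. Because $D^{-2}\preceq I_p$,

$$\sum_k\widetilde A_k^2\preceq D^{-1}VD^{-1}\preceq I_p/p.$$

Now $|\langle\mathcal A,x^{\otimes3}\rangle|\le\|\sum_kx_k\widetilde A_k\|\,\|Dx\|^2$. By the two facts above, the first factor has $L^4$ norm at most $CK(\log p/p)^{1/2}$. By Minkowski's inequality in an eigenbasis of $D$, the second has $L^4$ norm at most $CK^2p$. Hölder's inequality completes the proof. ∎

### S2. Proof of Lemma 1

All expectations here are within the cell. Define

$$z=\begin{pmatrix}1\\ \Sigma_j^{-1/2}(x-\mu_j)\end{pmatrix},\qquad \alpha=E\{zg(Y)^\top\},\qquad e=g(Y)-\alpha^\top z.$$

Then $Ezz^\top=I$, $Eze^\top=0$, $\|\alpha\|_F\le1$ and $E\|e\|^2\le1$. We have $\|z\|^2\le Cp$ on $\{r\le R\}$. Applying the Cauchy–Schwarz inequality on the exponentially unlikely complement gives

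$$E(\|z\|^{2k}\|e\|^2)\le Cp^k\quad(k=1,2,3),\qquad E(\|z\|^2zz^\top)\preceq CpI. \tag{S.2}$$

Put $A_i=z_iz_i^\top-I$ and $V_i=z_ie_i^\top$, with averages $\bar A$ and $\bar V$. Let $\mathcal G=\{\|\bar A\|\le1/2\}$. Sub-Gaussian covariance concentration (Vershynin (2018, Theorem 4.6.1), applied to the $z_i$ with random signs) gives $\mathrm{pr}(\mathcal G^c)\le2\exp(-cn/K_j^4)$ if $n\ge CK_j^4p$. Because $K_j^4\le C\log^2(2n/p)$, it follows that $\mathrm{pr}(\mathcal G^c)\le Cp/n$ for large $n/p$. This bound is trivial for bounded $n/p$.

On $\mathcal G$, the least squares estimate of $\alpha$ satisfies

$$\widehat\alpha-\alpha=\bar V-(I+\bar A)^{-1}\bar A\bar V,$$

and $E\|\bar V\|_F^2\le Cp/n$. By (S.2), with Bessel's inequality for the first bound,

$$\|EA_1V_1\|_F^2\le Cp^2,\qquad E\|A_1V_1\|_F^2\le Cp^3,\qquad E\|A_1V_2\|_F^2\le Cp^2.$$

For $i\ne k$, the term $A_iV_k$ is orthogonal in $L^2$ to all other off-diagonal terms, except possibly $A_kV_i$. Therefore,

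$$E\|\bar A\bar V\|_F^2\le Cn^{-4}(n^2p^2+np^3)\le C(p/n)^2.$$

Write $\widehat\vartheta=(\widehat\Theta_j,\widehat q_j)$ and $\vartheta_0=(\Theta_0,q_0)$. The matrix $\widehat\Theta_j$ is $\Sigma_j^{-1/2}$ times the last $p$ rows of $\widehat\alpha$, and $\widehat q_j$ is an unbiased sample mean. Also, $\|E\bar VI(\mathcal G)\|_F=\|E\bar VI(\mathcal G^c)\|_F\le Cp/n$. Hence, in the Frobenius norm,

$$\|E(\widehat\vartheta-\vartheta_0)I(\mathcal G)\|\le C(\beta_j+p/n),\qquad E\|\widehat\vartheta-\vartheta_0\|^2I(\mathcal G)\le C(\beta_j^2+p/n). \tag{S.3}$$

On a ball of constant radius about $\vartheta_0$, the map $(\Theta,q)\mapsto\Theta\,\mathrm{diag}(q)^{-1}\Theta^\top$ has bounded first and second derivatives. Its value at $\vartheta_0$ has rank $d$ and eigengap at least $\lambda^2$. Expanding the resolvent in the contour formula for the spectral projection gives a linear map $\mathcal L$, of norm at most $C$, such that

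$$\|P(\widehat B_j)-P(\Theta_0)-\mathcal L(\widehat\vartheta-\vartheta_0)\|_F\le C\|\widehat\vartheta-\vartheta_0\|^2,\qquad
\|P(\widehat B_j)-P(\Theta_0)\|_F\le C\|\widehat\vartheta-\vartheta_0\|.$$

This is the type of expansion used by Fan et al. (2019). Both inequalities extend outside the ball, because projections of rank $d$ are bounded.

Now apply (S.3) and the bound on $\mathrm{pr}(\mathcal G^c)$. The extra term $\beta_j^2$ in the first claim can be dropped, because that claim is trivial if $\beta_j\ge1$. ∎

### S3. Proof of Lemma 2

It suffices to treat one coordinate of $f$, so let $0\le f\le1$ be scalar. Define

$$\chi=I(a/2\le r\le2/a),\qquad \eta=\chi\{f(B^\top x)-\gamma(r)-\Gamma(r)^\top B^\top x\},\qquad \xi=\Delta-\eta.$$

We bound the contributions of $\xi$ and $\eta$ separately.

*Step 1: The radial part.* The density of $\zeta$ is $\varphi_p(u)\propto(1-\|u\|^2/p)_+^{(p-d-2)/2}$. For $p\ge2d+8$,

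$$\varphi_p(u)+\|\nabla\varphi_p(u)\|\le C(1+\|u\|)e^{-\|u\|^2/4}. \tag{S.4}$$

We have $\gamma(t)=\int f(u)t^{-d}\varphi_p(u/t)\,du$ and $\Gamma(t)=\int uf(u)t^{-d-2}\varphi_p(u/t)\,du$. Thus, both are Lipschitz on $[a/2,2/a]$, uniformly in $p$.

For every $v\in\mathbb R^d$, $E_B(v^\top B^\top x)^2=r^2\|v\|^2$. It follows that $E_B\xi^2\le C(r-s)^2$ when $\chi=1$. When $\chi=0$, we have $|r-s|\ge c(1+r)$ and $E_B\xi^2\le C(1+r^2)$, so the same bound holds. Bessel's inequality now gives

$$E_B\{(E_j\xi)^2+\|\Sigma_j^{-1/2}\mathrm{cov}_j(x,\xi)\|^2\}\le CE_j(r-s)^2.$$

*Step 2: An expansion for the angular part.* Write $B=OB_0$, with $B_0$ fixed and $O$ a Haar orthogonal matrix. Expand the function $\omega\mapsto f(rp^{1/2}B_0^\top\omega)$ on the unit sphere in spherical harmonics, as $\sum_{k\ge0}f_{r,k}$. Under the uniform probability measure, $\sum_k\|f_{r,k}\|^2\le1$. At $\omega=O^\top x/\|x\|$, the terms of degree zero and one are $\gamma(r)$ and $\Gamma(r)^\top B^\top x$.

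Let $x'$ be an independent copy of $x$ in the cell, and let $\rho$ be the cosine of the angle between them. The Funk–Hecke formula gives

$$E_B(\eta\eta')=\chi\chi'\sum_{k\ge2}\langle f_{r,k},f_{r',k}\rangle Q_k(\rho). \tag{S.5}$$

Here $Q_k$ is the Gegenbauer polynomial normalized by $Q_k(1)=1$. It has the representation $Q_k(t)=E\{t+\mathrm i(1-t^2)^{1/2}\nu\}^k$, where $\nu$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. See Atkinson and Han (2012, Chapter 2) for both facts. Consequently,

$$Q_2(t)=\frac{pt^2-1}{p-1},\qquad \sup_{k\ge\ell}|Q_k(t)|\le C(|t|^\ell+p^{-\ell/2})\quad(\ell=2,3).$$

Conditioning on $x'$ shows that $E_j(\chi\chi'|\rho|^\ell)\le CK_j^\ell p^{-\ell/2}$, for $\ell\le4$. Hence, (S.5) gives $E_B(E_j\eta)^2\le CK_j^2/p$.

*Step 3: Correlation with $x$.* We have $E_B\|E_j(x\eta)\|^2=E_j\{x^\top x'E_B(\eta\eta')\}$. On $\{\chi\chi'=1\}$, $|x^\top x'|\le Cp|\rho|$. The degrees $k\ge3$ in (S.5) therefore contribute at most

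$$Cp\,E_j\{\chi\chi'(\rho^4+|\rho|p^{-3/2})\}\le CK_j^4/p.$$

For degree two, the constant term of $Q_2$ contributes $-\|E_j(\chi x\otimes f_{r,2})\|^2/(p-1)\le0$. Let $w_l$ be the coordinates of $\chi f_{r,2}/r^2$ in an orthonormal basis, so that $\sum_lw_l^2\le C$. The quadratic term contributes

$$\frac{\sum_l\|E_j(w_lx^{\otimes3})\|_F^2}{p(p-1)}
\le\frac{\sum_lE_jw_l^2}{p(p-1)}\sup_{\|\mathcal A\|_F=1}E_j\langle\mathcal A,x^{\otimes3}\rangle^2
\le\frac{CK_j^6\log p}{p},$$

by Lemma S1 applied within the cell.

Finally, $\mathrm{cov}_j(x,\eta)=E_j(x\eta)-\mu_jE_j\eta$, with $\|\mu_j\|\le K_j\le C(\log p)^{1/2}$. Thus, $E_B\|\mathrm{cov}_j(x,\eta)\|^2\le C\varepsilon_p^2$. The lemma follows from $\Sigma_j\succeq c_0I_p$. ∎

### S4. Proofs of Theorem 1, Proposition 1 and Corollary 1

*Proof of Theorem 1.* By (S.4) and dominated convergence, $\gamma(s)$ and $s\Gamma(s)$ converge to the normal expectations in (C3) as $p\to\infty$, uniformly in $s$. These limits are continuous in $s$, and $c_0\le r_j^2\le C$. Thus, for large $p$, Lemma 1 applies to every cell with $\Theta_0=B\Gamma(r_j)$, $q_0=\gamma(r_j)$ and a common $\lambda$. Moreover, $P(\Theta_0)=P(B)$.

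Sorting by the norm is equivalent to sorting by $U$. Let $u_1<\cdots<u_m$ be the values of $U$ at the dropped observations, and put $u_0=0$. Given these values and $B$, the nodes are independent. Up to ordering, node $j$ holds $n$ independent draws conditional on $u_{j-1}<U<u_j$.

Each spacing $u_j-u_{j-1}$ has the law of $u_1$, so Chernoff's bound gives

$$\mathrm{pr}\{u_j-u_{j-1}<1/(2m)\}=\mathrm{pr}[\mathrm{Bin}\{N,1/(2m)\}\ge n+1]\le e^{-n/6}.$$

Hence, except with probability $me^{-n/6}\le C/m^2$, all the spacings are at least $1/(2m)$. Fix such cut points. By (C2), all $m$ shells are cells.

Because $1-u_{m-1}\ge1/(2m)>e^{-p}$, the values of $r$ in the first $m-1$ cells lie in subintervals of $[0,R]$ with disjoint interiors. In the last cell, $\mathrm{sd}_m(r)\le r_m\le C$. Thus, $\sum_j\mathrm{sd}_j(r)\le C$. By (2.2) and Minkowski's inequality, $\bar\beta=m^{-1}\sum_j\beta_j$ satisfies

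$$(E_B\bar\beta^2)^{1/2}\le C(1/m+\varepsilon_p).$$

Given $B$ and the cut points, Lemma 1 and independence yield

$$E\|\widehat T-P(B)\|_F^2\le\frac{C}{m^2}\sum_j\Big(\beta_j^2+\frac pn\Big)+C\Big(\bar\beta+\frac pn\Big)^2\le C(\bar\beta^2+m^{-2}),$$

where we used $p/n\le1/m$. Finally, $P(\widehat B)$ is a nearest projection of rank $d$ to $\widehat T$, so $\mathrm{dist}(\widehat B,B)\le2\|\widehat T-P(B)\|_F$. ∎

*Proof of Proposition 1.* Fix a unit vector $v$. Put $t=v^\top x$ and $W=\|x\|^2-t^2$. Given $x_0$, these are independent, and $W/\sigma^2$ is a $\chi^2_{p-2}$ variable plus an independent variable. The conditional density of $W$ is therefore at most $Cp^{-1/2}$.

Up to a null set, a shell has the form $A=\{t^2+W\in\mathcal J\}$, for an interval $\mathcal J$. Put $A'=\{W\in\mathcal J\}$. Then

$$\delta=\mathrm{pr}(A\triangle A')\le Cp^{-1/2}Et^2\le Cp^{-1/2}.$$

For any real $t_0$, we have $\mathrm{pr}(|t-t_0|\le\sigma/4\mid x_0,W)\le1/4$. Thus,

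$$\mathrm{pr}(|t-t_0|\le\sigma/4,\ A)\le\mathrm{pr}(A)/4+2\delta\le\mathrm{pr}(A)/2,$$

provided that $\mathrm{pr}(A)\ge1/(2m)$ and $m\le cp^{1/2}$. It follows that $\mathrm{var}(t\mid A)\ge\sigma^2/32$. ∎

Corollary 1 follows, because its choice of $m$ satisfies $n\ge mp$ and $m=o(p^{1/2})$.

### S5. Proof of Theorem 2

For a binary response, $\Theta_j=(-\theta_j,\theta_j)$, where $\theta_j=\Sigma_j^{-1}\mathrm{cov}_j(x,Y)$. Here $f$, $\gamma$, $\Gamma$ and $\Delta$ refer to the slice $\{Y=1\}$. Both threshold links satisfy (C3).

The matrix $\widehat T$ has spectral norm at most one and commutes with $P(\widehat B)$. Comparing $\{I-P(b)\}\widehat TP(b)$ with $\{I-P(\widehat B)\}\widehat TP(\widehat B)=0$ gives

$$|v^\top\widehat Tb|\le2\|v\|\,\mathrm{dist}(\widehat B,b)\qquad\text{for all }v\perp b. \tag{S.6}$$

In each part, we find a vector $v=v(b)$ along which every node is biased with the same sign.

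*Proof of (a).* Use Example 2, and fix a cell. Let $\pi_k$ be the conditional probability of component $k$ in the cell, so that $\pi_k\le2m/M=1/2$. Put $w_k=\pi_ks_k^2/\sum_l\pi_ls_l^2$. Since $6/7\le s_k\le1$, we have $w_k\le49/72$. Define

$$A_j=\Big(\sum_k\pi_ks_k^2S_k\Big)^{-1}\sum_k\pi_ks_kS_k
=I_p+\frac1{6M}\Big(\sum_kw_kS_k\Big)^{-1}\sum_kkw_kS_k. \tag{S.7}$$

The eigenvalues of $S_k$ are $1/2$ and $3/2$, so $\|A_j-I_p\|\le1/2$.

*Step 1: The node estimates the direction of $A_jb$.* Let $s=s_k$, and let $h$ be either $1$ or $1/s$. For $\|Z\|_F=1$, the variable $h\{x^\top Zx-s^2\mathrm{tr}(ZS_k)\}$ is a centered Gaussian quadratic form given $k$. Its $L^\ell$ norm is at most $C\ell$. Using (S.1) with $\ell$ of order $\log p$, we obtain

$$\|E_j\{h(xx^\top-s^2S_k)\}\|_F\le C\log p,\qquad \|E_j(hx)\|^2\le C\log p.$$

It follows that $\|\mathrm{cov}_j(x,x/s)-\Sigma_jA_j\|_F\le C\log p$. Similarly, $\mathrm{tr}(S_k)=p$ and concentration of the Gaussian norm give $E_j(r-s)^2\le C\log p/p$.

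For this link, $\gamma(s)=1/2$ and $\Gamma(s)=\kappa/s$, where $\kappa=E\max(\zeta,0)\to(2\pi)^{-1/2}$. Lemma 2 and the identity $E_B\|Zb\|^2=\|Z\|_F^2/p$ now yield

$$E_B\{\|\theta_j-\kappa A_jb\|^2+(E_jY-1/2)^2\}\le C\varepsilon_p^2.$$

By Lemma 1,

$$E_B\|E_jP(\widehat B_j)-P(A_jb)\|_F\le C(\varepsilon_p+p/n). \tag{S.8}$$

*Step 2: Every $A_j$ rotates in the same sense.* Define

$$a(\phi)=\tfrac12\sum_kw_ke^{\mathrm ik\phi},\qquad L(\phi)=\log\{1-|a(\phi)|^2\},\qquad \bar k=\sum_kkw_k.$$

The $l$th block of the last matrix product in (S.7) is

$$\frac{(I_2-R_a)(\bar kI_2+R_{-\mathrm ia'})}{1-|a|^2},$$

where $a$ and its derivative $a'$ are evaluated at $\phi_l$. The product $R_aR_{-\mathrm ia'}$ is multiplication by $\mathrm ia\overline{a'}$, and the other terms are symmetric. The antisymmetric part of the block is thus multiplication by

$$-\mathrm i\,\mathrm{Re}(a\overline{a'})/(1-|a|^2)=\mathrm iL'(\phi_l)/2.$$

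Let $D$ be the antisymmetric matrix that multiplies block $l$ by $\mathrm i(\pi-\phi_l)$. It does not depend on the cell. Because $|L'|+|L''|\le CM^2$, a Riemann sum approximation and integration by parts give

$$\frac{\mathrm{tr}(D^\top A_j)}p=\frac1{12M}\cdot\frac2p\sum_l(\pi-\phi_l)L'(\phi_l)
=\frac1{12M}\left[\frac1\pi\int_0^\pi\{L(\phi)-L(0)\}\,d\phi+O\Big(\frac{M^2}p\Big)\right].$$

Since $|a(\phi)|\le a(0)=1/2$, the integrand is at least $1/4-|a(\phi)|^2$. By Parseval's identity, its average is at least $(1-\sum_kw_k^2)/4\ge23/288$. Also, $M^2/p\to0$. Hence, $\mathrm{tr}(D^\top A_j)/p\ge c_1/m$ for every cell, with $c_1>0$ absolute.

*Step 3: Aggregation.* Take $v=Db$, so that $v\perp b$ and $\|v\|\le\pi$. Then

$$v^\top P(A_jb)b=\frac{b^\top A_jb}{\|A_jb\|^2}\;b^\top D^\top A_jb.$$

The first factor lies in $[2/9,6]$. The second has mean $\mathrm{tr}(D^\top A_j)/p$ and variance at most $C/p$. Averaging over $j$ and using (S.8), we get

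$$E(v^\top\widehat Tb)\ge\frac{2c_1}{9m}-C(\varepsilon_p+p/n)\ge\frac{c_1}{9m},$$

under the stated restrictions on $m$ and $n$. Now apply (S.6). ∎

*Proof of (b).* Use Example 3, and take $s=1$ in Lemma 2. Put $\Gamma=\Gamma(1)$, which has a positive limit, and $\delta_j=\theta_j-\Gamma b$. With $\beta_j$ as in (2.2),

$$\|\delta_j\|+|E_j\Delta|\le\beta_j\le C,\qquad E_B\beta_j^2\le C\varepsilon_p^2,$$

and

$$\delta_j=E_j(x\Delta)-\mu_jE_j\Delta-(\Sigma_j-I_p)\delta_j. \tag{S.9}$$

The blocks of $x$ are independent, centered and bounded, so $\mathrm{var}(x^\top Zx)\le C\|Z\|_F^2$. On a product of uniform three-point spaces, a function of degree at most two has $L^\ell$ norm at most $C\ell$ times its $L^2$ norm (O'Donnell (2014, Theorem 10.21)). Hence, (S.1) gives $\|\Sigma_j-I_p\|_F+\|\mu_j\|\le C\log p$.

Let $v$ have blocks $\bar b_l^{\,2}$. The law of $b$ is invariant under independent rotations of its blocks, and $E|b_l|^k\le Cp^{-k/2}$ for $k\le8$. Therefore,

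$$E_B(vv^\top)\preceq Cp^{-2}I_p,\qquad E_B(v^\top b)^2\le Cp^{-2},\qquad E_B\|v\|^4\le Cp^{-2}. \tag{S.10}$$

Fix $x$ in the support. Then $v^\top x=\sum_l\mathrm{Re}(b_l^2x_l)$ is a traceless quadratic form in $b$. Its value at the unit vector $x/p^{1/2}$ is $p^{-1}\sum_l\mathrm{Re}(x_l^3)=2^{1/2}$. Conditioning on $\zeta=b^\top x$ thus gives $E_B(v^\top x\mid\zeta)=2^{1/2}(\zeta^2-1)/(p-1)$. It follows that

$$E_B(v^\top x\,\Delta)=\frac{2^{1/2}}{p-1}E\{(\zeta^2-1)I(\zeta>1)\}\ge c/p.$$

This holds for every $x$ in the support, and hence on average over any cell.

Put $v_\perp=v-(v^\top b)b$. By (S.9), (S.10) and the Cauchy–Schwarz inequality,

$$E_B(v_\perp^\top\delta_j)\ge c/p-C\varepsilon_p(\log p)/p\ge c/(2p). \tag{S.11}$$

When $\beta_j$ is below a small constant, apply Lemma 1 with $(\Theta_0,q_0)=(\Theta_j,q_j)$, and expand $P(\Gamma b+\delta_j)$. This gives

$$v_\perp^\top E_jP(\widehat B_j)\,b=v_\perp^\top\delta_j/\Gamma+O\{\|v\|(\beta_j^2+p/n)\}.$$

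The same formula holds trivially for larger $\beta_j$. By Hölder's inequality, (S.10), $\beta_j\le C$ and $n\ge p^2$, the remainder has mean absolute value at most $Cp^{-1/2}(\varepsilon_p^{3/2}+1/p)=o(1/p)$.

Averaging over $j$ and using (S.11), we obtain $E(v_\perp^\top\widehat Tb)\ge c/p$. Since $E_B\|v_\perp\|^2\le C/p$, the claim follows from (S.6) and the Cauchy–Schwarz inequality. ∎
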